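# Sharp limits for posterior sampling with the moment-matching Ferguson & Klass algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Completely random measures (CRMs) are often simulated by keeping the $M$ largest jumps of their Ferguson & Klass series. Arbel and Prünster (2017) choose $M$ by matching $K$ moments of the prior to a precision $\ell$, and reuse this level for the posterior. The goal of this paper is to determine how far such a transfer can be justified, with Monte Carlo error set aside. Their suggestion that the prior index bounds the posterior one fails for the generalized gamma process. It becomes true with $K-1$ additional jumps and a factor $\sqrt K$, and this factor is optimal. For homogeneous normalized CRMs, we then ask which prior precision guarantees a given total variation error a posteriori, for every sample of size $n$. Over all CRMs containing a gamma component of mass $a$, the critical precision is of order $\{a^n/(n-1)!\}^{1/a}$, and we find its exact asymptotic constant. With a generalized gamma component of index $\gamma>0$ and an error tolerance below $\gamma$, it is of order $n^{1-1/\gamma}$.

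## 1 Introduction

Many priors of Bayesian nonparametrics are transformations of a completely random measure (CRM). A leading case is that of normalized random measures with independent increments (NRMIs, Regazzini et al., 2003), which include the Dirichlet process. These priors have infinitely many jumps, and a common way to simulate them is to truncate the series of Ferguson and Klass (1972), which lists the jumps in decreasing order.

Arbel and Prünster (2017) select the truncation level $M$ through an index $\ell_M$ that compares the first $K$ moments of the total mass before and after truncation. On the basis of simulations, they suggest that the precision reached a priori bounds the one reached a posteriori. They accordingly calibrate $M$ on the prior and keep it for posterior sampling. The package BNPdensity also samples posteriors with a number of jumps prescribed by moment matching (Arbel et al., 2021).

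However, the available theory does not say when this step is safe. The line of research started by Ishwaran and James (2001) bounds the distance between the marginal laws of the data under the exact and the approximate prior. See Campbell et al. (2019) for general CRMs and NRMIs, and Nguyen et al. (2020) for lower bounds. Such results are averages over samples generated by the model. On the posterior side, Griffin (2016) adapts the truncation level during sampling, and Li and Campbell (2021) bound the posterior truncation error in network models. Ascolani (2026) shows, under assumptions on the model and the data, that a level of order $\log n$ recovers the posterior clustering behaviour of Dirichlet process mixtures. We know of no result that determines the prior precision needed for a posterior guarantee valid for every sample.

This paper provides one. Let $L_n(\varepsilon)$ be the critical value of $\ell_M$ below which the truncated posterior of a homogeneous NRMI has expected total variation error at most $\varepsilon$, for every sample of size $n$ and every prior in a given class. Our main result, Theorem 1, gives the exact asymptotics of $L_n(\varepsilon)$ for the class of all CRMs that contain a gamma component of mass $a$. For $a=1$ it reads

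$$
L_n(\varepsilon)\sim\frac{\varepsilon}{1-\varepsilon}\,\frac{1}{e\sqrt K\,(n-1)!}.
$$

The least favourable priors can be taken to be sums of three gamma CRMs. The least favourable samples are those without ties, which is what any continuous distribution generates. One fixed prior already displays the same rate, on the logarithmic scale, along a subsequence of sample sizes.

Two further results complete the picture. First, the suggested inequality between prior and posterior indices is false, and we prove a corrected one with an optimal constant. Second, for every homogeneous NRMI whose index does not decay faster than all powers of $M$, a small posterior error on samples without ties requires order $n$ jumps for infinitely many $n$.

Some of the underlying mechanisms are known. That a part of the prior with very small probability can take over the posterior is familiar from mixtures of Dirichlet processes (Freedman and Diaconis, 1983; Linero, 2026) and from the brittleness results of Owhadi et al. (2015). That power-law priors keep posterior mass away from a sample without ties is shown in De Blasi et al. (2013) and Zhang and Hu (2022). The main novelty here is the solution of the extremal problem over all priors in the class and all samples. It rests on a uniform analysis of the latent variable $U$ of James et al. (2009). Arbel and Prünster (2017, Section 3.2.3) proposed studying the asymptotics of this variable in connection with consistency.

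The paper is organized as follows. Section 2 recalls the moment-matching criterion and compares its prior and posterior values. Section 3 deals with NRMIs and contains the main result. Proofs are given in the Appendix.

## 2 Completely random measures

### 2.1 Definition and notation

Fix an integer $K\ge1$ and a nonatomic probability measure $P^*$ on a Polish space $\mathbb X$. A homogeneous CRM with jump intensity $\rho$ is

$$
\tilde\mu=\sum_{i\ge1}J_i\delta_{Z_i},
$$

where $J_1\ge J_2\ge\cdots$ are the points of a Poisson process on $(0,\infty)$ with mean measure $\rho$, and the $Z_i$ are i.i.d. from $P^*$, independently of the jumps. Throughout we assume

$$
\rho((0,\infty))=\infty,\qquad \int(v+v^K)\,\rho(dv)<\infty. \tag{1}
$$

The total mass $T=\sum_iJ_i$ has cumulants $\kappa_j=\int v^j\rho(dv)$ and moments $m_j=\mathbb E\,T^j$. We write

$$
N(v)=\rho((v,\infty)),\qquad \psi(u)=\int(1-e^{-uv})\rho(dv),\qquad \tau_m(u)=\int v^me^{-uv}\rho(dv),
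$$

and $a_{(n)}=a(a+1)\cdots(a+n-1)$.

**Example 1.** The generalized gamma CRM with $a>0$ and $\gamma\in[0,1)$ has intensity

$$
\rho_{a,\gamma}(dv)=\frac{a}{\Gamma(1-\gamma)}\,v^{-1-\gamma}e^{-v}\,dv .
$$

The case $\gamma=0$ is the gamma CRM. We denote by $\mathcal C_{a,\gamma}$ the class of all $\rho\ge\rho_{a,\gamma}$ satisfying (1). Its members are the sums of a generalized gamma CRM and an independent homogeneous CRM with $K$ moments, possibly null or with finitely many jumps.

### 2.2 Ferguson & Klass algorithm and moment-matching criterion

The algorithm computes $J_i=\inf\{v>0:N(v)\le\xi_i\}$ for $i\le M$, where the $\xi_i$ are the arrival times of a unit rate Poisson process. Set

$$
T_M=\sum_{i\le M}J_i,\qquad R_M=T-T_M,\qquad r_M=\mathbb E\,R_M .
$$

The moment-matching index is

$$
\ell_M=\Big(\frac1K\sum_{j=1}^KD_{j,M}^2\Big)^{1/2},\qquad D_{j,M}=(\mathbb E\,T^j)^{1/j}-(\mathbb E\,T_M^j)^{1/j},
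$$

and $M(\ell)$ is the least $M\ge1$ with $\ell_M\le\ell$. Arbel and Prünster take $K=4$ and estimate $\mathbb E\,T_M^j$ by simulation. We use exact expectations, so that only the truncation error is at stake.

Let $\mathcal N(v)=\#\{i:J_i>v\}$, which is Poisson with mean $N(v)$. Then

$$
r_M=\int_0^\infty\mathbb E\big(\mathcal N(v)-M\big)_+\,dv. \tag{2}
$$

By superposing independent Poisson processes, (2) gives

$$
r_M[\rho]\le r_M[\rho+\rho'],\qquad r_{M+M'}[\rho+\rho']\le r_M[\rho]+r_{M'}[\rho']. \tag{3}
$$

### 2.3 The criterion after updating

In the models considered by Arbel and Prünster, the part of the posterior that needs truncation is a CRM with intensity $\rho^*\le\rho$. One has $\rho^*(dv)=e^{-uv}\rho(dv)$ for NRMIs and $\rho^*(dv)=(1-v)^n\rho(dv)$ for the stable-beta Indian buffet process. Let $\ell_M^*$ be the index of this CRM, and put

$$
w_j=m_{j-1}/m_j^{(j-1)/j}\in(0,1].
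$$

**Proposition 1.** *For $1\le j\le K$ and $M\ge K-1$, one has $D_{j,M}\le w_j\,r_{M-j+1}$ and*

$$
K^{-1/2}\,r_M\le\ell_M\le r_{M-K+1}, \tag{4}
$$

*where the first inequality in (4) holds for all $M$. Consequently, for every $\rho^*\le\rho$ and every $M\ge1$,*

$$
\ell^*_{M+K-1}\le\sqrt K\,\ell_M. \tag{5}
$$

The stronger inequality $\ell_M^*\le\ell_M$ fails in the very example that suggested it.

**Proposition 2.** *Let $\rho=\rho_{a,\gamma}$ with $\gamma\in(0,1)$, and let $\rho^*(dv)=e^{-uv}\rho(dv)$ with $u>0$. Write $\Lambda(a)=(\sum_{j\le K}w_j^2)^{1/2}$, computed under $\rho_{a,\gamma}$. Then*

$$
\lim_{M\to\infty}\frac{\ell_M^*}{\ell_M}=\lim_{M\to\infty}\frac{\ell_{M+K-1}^*}{\ell_M}=\frac{\Lambda(a(1+u)^\gamma)}{\Lambda(a)} .
$$

*If $K\in\{2,3,4\}$, this limit exceeds $1$ for all $a,u>0$. For every $K$, its supremum over $a$ and $u$ is $\sqrt K$, so the constant in (5) cannot be lowered.*

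In the first scenario of Arbel and Prünster (2017, Section 3.2.2), where $K=4$, $a=1$, $\gamma=1/2$ and $u=6.3$, the limit is about $1.13$. Before normalization, the transfer from prior to posterior thus has a bounded cost. After normalization this is no longer so.

## 3 Applications to normalized random measures

### 3.1 Posterior distribution and truncation error

Let $\tilde P=\tilde\mu/T$, and let $\mathbf Y=(Y_1,\dots,Y_n)$ be i.i.d. from $\tilde P$ given $\tilde\mu$. Denote the distinct values by $Y_1^*,\dots,Y_k^*$ and their frequencies by $n_1,\dots,n_k$. Set $U=\Gamma_n/T$, where $\Gamma_n$ is a gamma$(n,1)$ variable independent of $(\tilde\mu,\mathbf Y)$.

**Proposition 3** (James et al., 2009)**.** *The density of $U$ given $\mathbf Y$ is*

$$
f_{U|\mathbf Y}(u)\propto u^{n-1}e^{-\psi(u)}\prod_{j=1}^k\tau_{n_j}(u). \tag{6}
$$

*The integral of the right-hand side, divided by $\Gamma(n)$, is the probability of the observed partition of $\{1,\dots,n\}$. Given $\mathbf Y$ and $U=u$, one has $\tilde\mu=\tilde\mu^*+\sum_jJ_j^*\delta_{Y_j^*}$. Here $\tilde\mu^*$ is a CRM with intensity $e^{-uv}\rho(dv)$, the law of $J_j^*$ is proportional to $v^{n_j}e^{-uv}\rho(dv)$, and these terms are independent.*

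The posterior algorithm keeps all the $J_j^*$ and the $M$ largest jumps of $\tilde\mu^*$, and then normalizes. If $R_M^*$ is the discarded mass, the output is at total variation distance $R_M^*/T$ from $\tilde P$. No probability measure with at most $M$ atoms outside the sample is closer. We therefore measure the error by

$$
\Delta_M(\mathbf Y)=\mathbb E\big[R_M^*/T\mid\mathbf Y\big].
$$

Let $r_M(u)\le r_M$ denote the quantity (2) for the intensity $e^{-uv}\rho(dv)$.

**Proposition 4.** *For every sample and every $M\ge0$,*

$$
\Delta_M(\mathbf Y)=\frac1n\,\mathbb E\big[U\,r_M(U)\mid\mathbf Y\big]. \tag{7}
$$

*Moreover, for every Borel set $A\subset(0,\infty)$,*

$$
\Delta_M(\mathbf Y)\le\mathbb P(U\in A\mid\mathbf Y)+\frac{r_M}{n}\,\mathbb E\big[U\,\mathbf 1\{U\notin A\}\mid\mathbf Y\big]+n^{-1/2}. \tag{8}
$$

Multiplying $\tilde\mu$ by a constant rescales $\ell_M$ and leaves $\Delta_M$ unchanged. A guarantee based on $\ell_M$ must therefore refer to a class that bounds the size of the CRM from below, as $\mathcal C_{a,\gamma}$ does.

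**Definition 1.** For $\varepsilon\in(0,1)$, the *critical precision* of $\mathcal C_{a,\gamma}$ is

$$
L_n(\varepsilon)=\inf\big\{\ell_M:\ \rho\in\mathcal C_{a,\gamma},\ M\ge1,\ \Delta_M(\mathbf Y)>\varepsilon\text{ for some }\mathbf Y\in\mathbb X^n\big\}.
$$

If $\ell<L_n(\varepsilon)$, the level $M(\ell)$ yields posterior error at most $\varepsilon$ for every prior in the class and every sample of size $n$. If $\ell>L_n(\varepsilon)$, it fails for some prior and some sample, because $\Delta_M$ is nonincreasing in $M$.

### 3.2 Priors with a gamma component

For the Dirichlet process, $r_M(u)=r_M/(1+u)$ and (7) gives $\Delta_M(\mathbf Y)=r_M/(a+n)$. The data can then only reduce the error. Our main result shows that this property is extremely unstable, and determines exactly how unstable.

**Theorem 1.** *Fix $a>0$, $K\ge1$ and $\varepsilon\in(0,1)$. As $n\to\infty$, the critical precision of $\mathcal C_{a,0}$ satisfies*

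$$
L_n(\varepsilon)\sim\frac{c_a(\varepsilon)}{e\sqrt K}\;n\left(\frac{a^n}{a_{(n)}}\right)^{1/a},
\qquad
c_a(\varepsilon)=\min_{\varepsilon\le p<1}\ \frac{\varepsilon}{p}\Big(\frac{p}{1-p}\Big)^{1/a}.
$$

*The minimum is attained at $p=\max\{\varepsilon,1-1/a\}$. The same asymptotics hold if the infimum defining $L_n(\varepsilon)$ is restricted to samples without ties and to the intensities*

$$
\rho_{x,\zeta}(dv)=\big(a\,e^{-v}+x\,e^{-xv/\zeta}+x^{-1}e^{-v/x}\big)\,\frac{dv}{v},\qquad x,\zeta>0. \tag{9}
$$

The ratio $a^n/a_{(n)}$ is the probability that a Dirichlet sample has no ties, and the example (9) explains why it appears. For large $x$, the second component is a cloud of very small jumps with total mass close to $\zeta$. With prior probability of order $(\zeta/n)^a$, the first component is so small that the sample is drawn almost entirely from the cloud and has no ties. The two explanations of the data compete when $(\zeta/n)^a$ is comparable to $a^n/a_{(n)}$. The third component has rare large jumps. They make the higher moments insensitive to truncation and account for the factor $\sqrt K$.

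The other half of the theorem says that no prior in the class and no pattern of ties is worse, even by a constant factor. No regularity of $\rho-\rho_{a,0}$ is assumed.

The parameters in (9) depend on $n$. On the logarithmic scale, where $\log L_n(\varepsilon)\sim-(n\log n)/a$, a single prior attains the rate along a subsequence.

**Proposition 5.** *For every $a>0$ there exist $\rho\in\mathcal C_{a,0}$, sample sizes $n_i\to\infty$ and levels $M_i$ such that*

$$
\ell_{M_i}\le n_i^{-(1-o(1))\,n_i/a},
$$

*while $\Delta_{M_i}(\mathbf Y)\to1$ for samples of size $n_i$ without ties.*

**Remark 1.** Bounds that average over the model cannot detect this phenomenon. Since $R_M^*\le R_M$, a sample generated by the model satisfies, for all $\rho\in\mathcal C_{a,0}$ and $t>0$,

$$
\mathbb E\,\Delta_M(\mathbf Y)\le\mathbb E[R_M/T]\le \frac{r_M}{t}+\mathbb P(T\le t)\le\frac{r_M}{t}+\frac{t^a}{\Gamma(a+1)} .
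$$

By (4), the average error is $O(\ell_M^{a/(a+1)})$ uniformly in $n$.

### 3.3 Priors with a polynomially decaying index

For power-law priors, no perturbation is needed to defeat a level chosen independently of $n$.

**Proposition 6.**

*(a) Let $\rho$ satisfy (1) and $\limsup_{M}M^\beta\ell_M>0$ for some $\beta>0$. If $M_n\le cn$ for all large $n$, then for samples of size $n$ without ties*

$$
\limsup_{n\to\infty}\Delta_{M_n}(\mathbf Y)\ge\frac1{1+\beta}-\sqrt c .
$$

*The term $1/(1+\beta)$ cannot be increased.*

*(b) Let $0<\varepsilon<\gamma<1$. There is a constant $C=C(a,\gamma,\varepsilon,K)$ such that, for all large $n$, the critical precision of $\mathcal C_{a,\gamma}$ satisfies*

$$
\frac{\varepsilon\,n}{\sqrt K}\Big(1+\frac{n+1}{a}\Big)^{-1/\gamma}\le L_n(\varepsilon)\le C\,n^{1-1/\gamma}.
$$

*The upper bound is obtained with the generalized gamma CRM itself.*

### 3.4 Practical use of the moment-matching criterion

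When the quantity of interest is the unnormalized CRM, as in the Indian buffet process, (5) justifies calibration on the prior. A posterior index of at most $\ell$ is guaranteed by $M(\ell/\sqrt K)+K-1$ jumps, which is $M(\ell/2)+3$ for $K=4$.

For NRMIs, Theorem 1 and Proposition 6 rule out a precision that is safe for all sample sizes over the classes $\mathcal C_{a,\gamma}$. Formula (7) provides a replacement: match the first moment of the *updated* CRM, and weight the discrepancy by $U/n$. The posterior mean of this quantity is exactly the expected total variation error. It can be evaluated from (2) and (6) without simulating trajectories.

These results concern the random probability measure given a sample drawn from it. In a mixture model they apply conditionally on the latent variables. They make no claim about the error of the resulting density estimate.

## Appendix A. Proofs of Propositions 1, 2 and 4

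**Proof of Proposition 1.** Hölder's inequality gives $\mathbb E[T^{j-1}T_M]\le m_j^{(j-1)/j}(\mathbb E\,T_M^j)^{1/j}$. Hence

$$
m_j^{(j-1)/j}D_{j,M}\le\mathbb E[T^{j-1}R_M].
$$

We show by induction on $i<K$ that $\mathbb E[T^iR_M]\le m_i\,r_{M-i}$ for all $M\ge i$. The case $i=0$ is an identity. After one jump is added to a configuration, the new value of $R_M$ is at most the old value of $R_{M-1}$. The Mecke equation (Last and Penrose, 2017, Theorem 4.1) and the induction hypothesis therefore yield

$$
\mathbb E[T^iR_M]\le\int v\,\mathbb E\big[(T+v)^{i-1}R_{M-1}\big]\rho(dv)
\le r_{M-i}\sum_{l=0}^{i-1}\binom{i-1}{l}\kappa_{i-l}\,m_l=m_i\,r_{M-i}.
$$

This proves the bound on $D_{j,M}$. Together with $D_{1,M}=r_M$, it gives (4). Finally, (3) and (4) give $\ell^*_{M+K-1}\le r_M[\rho^*]\le r_M\le\sqrt K\ell_M$. ∎

**Proof of Proposition 2.** If $N(v)\le C_0v^{-\gamma}$ for all $v$, then $J_i\le(C_0/\xi_i)^{1/\gamma}$. Since $\mathbb E\,\xi_i^{-1/\gamma}=\Gamma(i-1/\gamma)/\Gamma(i)$ for $i>1/\gamma$,

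$$
r_M\le(1+o(1))\,s_M,\qquad s_M=\frac{\gamma}{1-\gamma}\,C_0^{1/\gamma}M^{1-1/\gamma}. \tag{10}
$$

Both $\rho$ and $\rho^*$ satisfy this hypothesis with $C_0=a/(\gamma\Gamma(1-\gamma))$, and both have $N(v)\sim C_0v^{-\gamma}$ as $v\to0$. As $\xi_i/i\to1$, in both cases $R_M/s_M\to1$ almost surely.

By convexity of $t\mapsto t^j$,

$$
j\,m_j^{(j-1)/j}D_{j,M}\ge m_j-\mathbb E\,T_M^j\ge j\,\mathbb E[T_M^{j-1}R_M].
$$

Fatou's lemma gives $\liminf D_{j,M}/s_M\ge w_j$, and Proposition 1 with (10) gives the matching upper bound. Thus $D_{j,M}\sim w_js_M$. The CRM with intensity $\rho^*$ is a multiple of the generalized gamma CRM of mass $a(1+u)^\gamma$, and $w_j$ is scale invariant. The stated limits follow.

Put $b=1-\gamma$. The cumulants are $\kappa_j=a\,b_{(j-1)}$, so

$$
\begin{aligned}
m_1&=a,\qquad m_2=a^2+ba,\qquad m_3=a^3+3ba^2+b(b+1)a,\\
m_4&=a^4+6ba^3+b(7b+4)a^2+b(b+1)(b+2)a .
\end{aligned}
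$$

The derivative of $w_j$ in $a$ has the sign of $Q_j=\{j\,m_{j-1}'m_j-(j-1)m_{j-1}m_j'\}/(ab)$. Expanding gives

$$
\begin{aligned}
Q_2&=1,\qquad Q_3=3a^2+(b+4)a+b(b+1),\\
Q_4&=6a^4+16(b+1)a^3+(21b^2+21b+18)a^2+b(b+1)(b+22)a+b(b+1)^2(b+2).
\end{aligned}
$$

Hence $\Lambda$ is strictly increasing when $K\in\{2,3,4\}$.

For any $j\ge2$, $w_j\to0$ as $a\to0$ and $w_j\to1$ as $a\to\infty$, while $w_1=1$. So $1\le\Lambda\le\sqrt K$, with these limits at $0$ and $\infty$. This gives the supremum. ∎

**Proof of Proposition 4.** The ratio $R_M^*/T$ is a function of $(\tilde\mu,\mathbf Y)$, and $UR_M^*=\Gamma_nR_M^*/T$. By independence, $\mathbb E[UR_M^*\mid\mathbf Y]=n\Delta_M(\mathbf Y)$. Conditioning on $U$ gives (7).

Since $R_M^*/T\le1$, we also have $R_M^*/T\le UR_M^*/n+|1-\Gamma_n/n|$. Use this bound on $\{U\notin A\}$ and the bound $1$ on $\{U\in A\}$. As $\mathbb E|1-\Gamma_n/n|\le n^{-1/2}$ and $r_M(U)\le r_M$, (8) follows. ∎

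## Appendix B. Proof of Theorem 1

Write $q=u/(1+u)$ and $\eta=n^{-1/3}$, and define

$$
B_n=\int_0^\infty\frac{q^n\,du}{u(1+u)^a}=\frac{(n-1)!}{a_{(n)}},\qquad
G_n=\frac{e^a(n-1)!}{a^n},\qquad
u_n=\Big(\frac{G_n}{B_n}\Big)^{1/a}.
$$

Then $B_n\sim\Gamma(a)n^{-a}$, and $u_n=e\,(a_{(n)}/a^n)^{1/a}$ grows faster than any power of $n$. We must show that

$$
\sqrt K\,L_n(\varepsilon)\,u_n/n\to c_a(\varepsilon).
$$

The location of the minimum defining $c_a(\varepsilon)$ follows by differentiating $p^{1/a-1}(1-p)^{-1/a}$.

Let $F(s)=e^{-s}(1+s/a)^n$ for $s>-a$. The function $F/(nG_n)$ is the density of $\Gamma_{n+1}-a$. Chebyshev's inequality, unimodality and Stirling's formula give, for large $n$,

$$
\int F=nG_n,\qquad\int_{|s-n|\le\eta n}F\sim nG_n,\qquad\sup_{|s-n|\ge\eta n}F(s)\le G_n\,e^{-n^{1/3}/3}. \tag{11}
$$

### B.1 Lower bound on the critical precision

The key fact is that, at the scale $u_n$ and above, the posterior of $U$ can concentrate at only one location. Moreover, the probability it puts there limits how large that location can be.

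**Lemma 1.** *Let $z_n=n^{-1/(4a)}u_n$. For every $\rho\in\mathcal C_{a,0}$ and every sample of size $n$, there is a Borel set $S\subset[n^2+z_n,\infty)$, possibly empty, such that*

$$
\mathbb P(U\ge n^2+z_n,\ U\notin S\mid\mathbf Y)=o(1).
$$

*If $p=\mathbb P(U\in S\mid\mathbf Y)$ is positive, then*

$$
\sup S\le(1+o(1))\,u_n\Big(\frac{1-p}{p}\Big)^{1/a}.
$$

*The $o(1)$ terms depend only on $n$ and $a$.*

*Proof.* Let $\bar\psi$ and $\bar\tau_m$ be the functions associated with $\rho-\rho_{a,0}$. By (6), the density of $U$ given $\mathbf Y$ is proportional to

$$
h(u)=\frac{e^{\bar\psi(n^2)-\bar\psi(u)}}{u(1+u)^a}\prod_{j=1}^k\Big\{q^{n_j}+\frac{u^{n_j}\bar\tau_{n_j}(u)}{a\,(n_j-1)!}\Big\}.
$$

Since $\bar\psi$ is nondecreasing,

$$
\int_0^{n^2}h\ge B_n-n^{-2a}/a=(1-o(1))B_n. \tag{12}
$$

For $u=n^2+z$ with $z\ge0$, put

$$
\sigma(z)=\bar\psi(n^2+z)-\bar\psi(n^2)=\sum_{m\ge1}\frac{z^m\,\bar\tau_m(n^2+z)}{m!},
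$$

where the second equality comes from expanding $e^{zv}-1$. The function $\sigma$ is nondecreasing and concave, and $y(z):=z\sigma'(z)=z\bar\tau_1(n^2+z)\le\sigma(z)$. For $z\ge z_n$ we have $(u/z)^n=1+o(1)$ uniformly, and therefore

$$
h(n^2+z)\le(1+o(1))\,z^{-1-a}e^{-\sigma(z)}\prod_{j=1}^k\Big\{1+\frac{z^{n_j}\bar\tau_{n_j}(n^2+z)}{a\,(n_j-1)!}\Big\}. \tag{13}
$$

*Samples with ties.* Here $k\le n-1$. The $j$-th factor in (13) is at most $n_j(1+\sigma/a)$, and $\prod_jn_j\le2^{n-k}$. Also,

$$
\sup_{s\ge0}e^{-s}(1+s/a)^k\le H_k:=e^a\Big(\frac{k}{ae}\Big)^k .
$$

The sequence $2^{n-k}H_k$ is log-convex in $k$, so its maximum over $1\le k\le n-1$ is at an endpoint. For large $n$ this maximum is $2H_{n-1}$, which is $O(n^{-1/2}G_n)$ by Stirling's formula. Hence

$$
\int_{z_n}^\infty h(n^2+z)\,dz=O\big(z_n^{-a}n^{-1/2}G_n\big)=O\big(n^{-1/4}B_n\big).
$$

By (12), we may take $S=\emptyset$.

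*Samples without ties.* The product in (13) is now $(1+y(z)/a)^n$. Let

$$
I=\{z\ge z_n:\ y(z)\ge(1-\eta)n,\ \ \sigma(z)\le(1+\eta)n\},\qquad S=n^2+I .
$$

Because $y\le\sigma$, we have $e^{-\sigma}(1+y/a)^n\le\min\{F(y),F(\sigma)\}$. By (11),

$$
\int_{[z_n,\infty)\setminus I}h(n^2+z)\,dz=O\big(z_n^{-a}G_ne^{-n^{1/3}/3}\big)=o(B_n).
$$

Together with (12), this proves the first assertion.

Suppose that $I$ is nonempty, and let $z_*=\inf I$. For $z<z'$ in $I$, concavity gives

$$
2\eta n\ge\sigma(z')-\sigma(z)\ge(z'-z)\,\sigma'(z')\ge(1-z/z')(1-\eta)n .
$$

Thus $\sup S\le(1+o(1))z_*$. On $I$ we also have $1/z=\sigma'(z)/y(z)\le\sigma'(z)/((1-\eta)n)$. Substituting $s=\sigma(z)$ and using (11),

$$
\int_Ih(n^2+z)\,dz\le(1+o(1))\frac{z_*^{-a}}{n}\int_IF(\sigma(z))\,\sigma'(z)\,dz\le(1+o(1))\,z_*^{-a}G_n .
$$

Dividing by (12) yields $p/(1-p)\le(1+o(1))(u_n/z_*)^a$, which proves the second assertion. ∎

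Now consider, along any subsequence of sample sizes, triples $(\rho,M,\mathbf Y)$ with $\Delta_M(\mathbf Y)>\varepsilon$ for which $t=r_Mu_n/n$ stays bounded. Passing to a further subsequence, assume that $t\to\bar t$ and $p\to\bar p$.

Apply (8) with $A=[n^2+z_n,\infty)$. Since $(n^2+z_n)/u_n\to0$, Lemma 1 gives $\varepsilon\le\bar p$. Apply (8) again with $A=[n^2+z_n,\infty)\setminus S$. This gives

$$
\varepsilon\le\bar t\,\bar p\,\Big(\frac{1-\bar p}{\bar p}\Big)^{1/a}.
$$

Hence $\bar p<1$ and $\bar t\ge c_a(\varepsilon)$. As $\sqrt K\ell_M\ge r_M$, we conclude that

$$
\liminf_n\sqrt K\,L_n(\varepsilon)\,u_n/n\ge c_a(\varepsilon).
$$

### B.2 Upper bound on the critical precision

We start with a continuity lemma, which is used again in Appendix C.

**Lemma 2.** *Fix a sample of size $n$ without ties. Let $\rho^\circ$ be $\rho_{a,0}$ plus finitely many point masses, with Laplace exponent $\psi_\circ$. Let $\rho_l$ be intensities with bounded first moments whose Laplace exponents satisfy $\sigma_l(u)\to\zeta u$ for all $u>0$, where $\zeta\ge0$. Then the density of $U$ given $\mathbf Y$ under $\rho^\circ+\rho_l$ converges pointwise to the density*

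$$
f_\zeta(u)\propto u^{n-1}\big(\psi_\circ'(u)+\zeta\big)^n e^{-\psi_\circ(u)-\zeta u}.
$$

*Proof.* Concavity implies $\sigma_l'(u)\to\zeta$ for $u>0$, so the unnormalized densities (6) converge pointwise. They are uniformly bounded on $(0,1]$. We have $u\psi_\circ'(u)\le C$ for some constant $C$, and $u\sigma_l'(u)\le\sigma_l(u)$. So on $[1,\infty)$ they are bounded by $u^{-1-a}\sup_{s\ge0}(C+s)^ne^{-s}$. Dominated convergence gives convergence of the normalizing constants. ∎

Denote expectation under $f_\zeta$ by $\mathbb E_\zeta$. In the rest of this appendix, $\rho^\circ=\rho_{a,0}$. Fix $p\in(\varepsilon,1)$ and $\theta\in(\varepsilon/p,1)$, and set

$$
\omega=\frac p{1-p},\qquad\zeta=\frac{n}{u_n}\,\omega^{1/a},\qquad\text{so that}\qquad G_n(\zeta/n)^a=\omega B_n .
$$

Let $E_1(z)=\int_z^\infty s^{-1}e^{-s}ds$. Since $\int_0^\infty E_1=1$, there is $c>0$ with $\int_0^\infty(E_1(z)-c)_+dz=\theta$. We use the intensity (9) with $M=\lfloor cx\rfloor$.

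*Step 1: the limit $x\to\infty$ with $n$ fixed.* Let $M'/x\to c$ and $u\ge0$. By (2), the second component of (9), tilted by $e^{-uv}$ and taken alone, has expected discarded mass

$$
\frac{1}{x/\zeta+u}\int_0^\infty\mathbb E\big(\mathrm{Poisson}(xE_1(z))-M'\big)_+dz\longrightarrow\theta\zeta,
$$

by the law of large numbers and dominated convergence.

The expected discarded mass of the first component at level $\lfloor\sqrt x\rfloor$ tends to $0$. That of the third component at level $1$ is at most $(2x)^{-1}\int E_1^2$, because $(m-1)_+\le m(m-1)/2$ for integers $m\ge0$. Hence (3) gives, for the full intensity,

$$
r_{M'}(u)\to\theta\zeta. \tag{14}
$$

The cumulants of (9) are $\kappa_j=(j-1)!\,(a+\zeta^jx^{1-j}+x^{j-1})$. So $m_j$ is of exact order $x^{j-1}$ for $j\ge1$, and $w_j=O(x^{-1/j})$ for $j\ge2$. By Proposition 1 and (14),

$$
\ell_M\to\theta\zeta/\sqrt K. \tag{15}
$$

The last two components have total mean $\zeta+1$, and their Laplace exponent is $x\log(1+\zeta u/x)+x^{-1}\log(1+xu)\to\zeta u$. For a sample without ties, (7), (14), Lemma 2 and Fatou's lemma give

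$$
\liminf_{x\to\infty}\Delta_M(\mathbf Y)\ge\theta\,\mathbb E_\zeta[\zeta U/n]. \tag{16}
$$

*Step 2: the limit $n\to\infty$.* The density $f_\zeta$ is proportional to

$$
g(u)=\frac{e^{-\zeta u}(q+\zeta u/a)^n}{u(1+u)^a}.
$$

Put $y=\zeta u$, and note that $g(u)\,du\le\zeta^ay^{-1-a}F(y)\,dy$. We split $\int g$ into three parts.

- On $y\le n^{-2}$, we have $(q+\zeta u/a)^n=q^n\{1+\zeta(1+u)/a\}^n\le(1+o(1))q^n$. This part is at most $(1+o(1))B_n$.
- On $n^{-2}<y<(1-\eta)n$, (11) gives the bound $a^{-1}n^{2a}\zeta^aG_ne^{-n^{1/3}/3}=o(B_n)$.
- On $y\ge(1-\eta)n$, (11) gives the bound $(1+o(1))\,G_n(\zeta/n)^a=(1+o(1))\,\omega B_n$.

Thus $\int g\le(1+\omega+o(1))B_n$.

On $|y-n|\le\eta n$ we have $q^{n+a}\to1$ uniformly, so $g(u)\,du\ge(1-o(1))\zeta^an^{-1-a}F(y)\,dy$ there. By (11),

$$
\int\frac{\zeta u}{n}\,g(u)\,du\ge(1-o(1))\,\omega B_n .
$$

Therefore $\liminf_n\mathbb E_\zeta[\zeta U/n]\ge\omega/(1+\omega)=p$.

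Since $\theta p>\varepsilon$, (16) shows that for every large $n$ we have $\Delta_M(\mathbf Y)>\varepsilon$ for all large $x$. By (15),

$$
\sqrt K\,L_n(\varepsilon)\,u_n/n\le\theta\,\omega^{1/a}
$$

for all large $n$. Take the upper limit in $n$, let $\theta\downarrow\varepsilon/p$, and take the infimum over $p\in(\varepsilon,1)$. The result is $c_a(\varepsilon)$. Only the intensities (9) and samples without ties were used, so the last assertion of Theorem 1 follows as well. ∎

## Appendix C. Proof of Proposition 5

We start from $\rho_{a,0}$ and add one point mass at each step $i\ge2$. Let $\rho^\circ$ be the intensity before step $i$, and let $X$ be the total mass added so far. For some constant $C$,

$$
u\psi_\circ'(u)\le Cq,\qquad e^{-X}(1+u)^{-a}\le e^{-\psi_\circ(u)}\le(1+u)^{-a}.
$$

Put $\zeta=n^{-(1-1/i)n/a}$, and let $g$ be the unnormalized density displayed in Lemma 2. Fix $\lambda\in(0,1)$. For large $n$, and with a constant $c>0$ not depending on $n$,

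$$
\begin{aligned}
\int_{\zeta u\le1}g&\le(C+2)^nB_n,\\
\int_{1\le\zeta u\le\lambda n}g&\le a^{-1}\zeta^a(C+\lambda n)^ne^{-\lambda n}=O\big(\zeta^a(n/e)^n(\lambda e^{1-\lambda})^n\big),\\
\int_{n\le\zeta u\le n+1}g&\ge c\,n^{-1-a}\,\zeta^a(n/e)^n .
\end{aligned}
$$

Since $\zeta^an^n=n^{n/i}$ and $\lambda e^{1-\lambda}<1$, the first two integrals are negligible compared with the third. As $\lambda$ is arbitrary, $\liminf_n\mathbb E_\zeta[\zeta U/n]\ge1$. Choose $n_i$, larger than the previous sample sizes, for which this expectation exceeds $1-1/i$. Let $\zeta_i$ be the corresponding value of $\zeta$. It can be made as small as we wish.

Now add a point mass of weight $x\ge1$ at $\zeta_i/x$, and take $M=\lfloor\sqrt x\rfloor$. As $x\to\infty$, the added Laplace exponent tends to $\zeta_iu$. By (2) and (3),

$$
r_M(u)\ge\frac{\zeta_i}{x}\big(xe^{-u\zeta_i/x}-M\big)\to\zeta_i,
\qquad
r_{M-K+1}\le r_{M-K+1}[\rho^\circ]+\zeta_i\to\zeta_i .
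$$

By (7), Lemma 2 and Fatou's lemma, we can fix $x$, and hence $M_i$, so that

$$
\Delta_{M_i}(\mathbf Y)>1-1/i,\qquad r_{M_i-K+1}\le2\zeta_i, \tag{17}
$$

for samples of size $n_i$ without ties.

Further additions can only increase $r_{M_i}(u)$. Lemma 2 with $\zeta=0$ and Fatou's lemma thus provide $e_i\in(0,\zeta_i]$ such that the first inequality in (17) survives the addition of any intensity with first moment at most $e_i$. At each later step $l$, we require $\zeta_l\le2^{-l}\min_{i<l}e_i$.

The added point masses lie in $(0,1]$ and have summable first moments, so the final intensity belongs to $\mathcal C_{a,0}$. It satisfies $\Delta_{M_i}(\mathbf Y)>1-1/i$ for every $i$. By (3) and (4), it also satisfies $\ell_{M_i}\le3\zeta_i$. ∎

## Appendix D. Proof of Proposition 6

**Part (a).** Let $\pi_n$ be the probability that a sample of size $n$ has no ties. Given such a sample, the expected mass of the unobserved atoms of $\tilde P$ is $\Delta_0=\pi_{n+1}/\pi_n$.

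The expected sum of their squared masses is $\pi'/\pi_n$, where $\pi'$ is the probability of a specified partition of $n+2$ observations into one pair and $n$ singletons. After $n+1$ distinct observations, the next one may equal any of them, so $\pi_{n+1}\ge(n+1)\pi'$. Hence $\pi'/\pi_n\le1/(n+1)$. By the Cauchy–Schwarz and Jensen inequalities, the $M$ largest unobserved atoms have expected mass at most $\sqrt{M/(n+1)}$. Therefore

$$
\Delta_M(\mathbf Y)\ge\frac{\pi_{n+1}}{\pi_n}-\sqrt{\frac{M}{n+1}} . \tag{18}
$$

Let $\bar\gamma=\limsup_{u\to\infty}u\psi'(u)/\psi(u)$. By Proposition 3 and monotonicity, for every $u>0$,

$$
\pi_n\ge\frac1{\Gamma(n)}\int_0^us^{n-1}\psi'(s)^ne^{-\psi(s)}ds\ge\frac{(u\psi'(u))^n\,e^{-\psi(u)}}{n!}.
$$

Take $n=\lfloor\psi(u)\rfloor$ and let $u\to\infty$ along a sequence that realizes $\bar\gamma$. Stirling's formula gives

$$
\limsup_n\frac{\pi_{n+1}}{\pi_n}\ge\limsup_n\pi_n^{1/n}\ge\bar\gamma .
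$$

Suppose that $\bar\gamma<\gamma'<1/(1+\beta)$. Then $\psi(u)\le Cu^{\gamma'}$ for all $u>0$, where for small $u$ we use $\psi(u)\le\kappa_1u$. It follows that $N(v)\le\psi(1/v)/(1-e^{-1})\le C'v^{-\gamma'}$. By (10) and (4), $M^\beta\ell_M\to0$, contrary to the hypothesis. Hence $\bar\gamma\ge1/(1+\beta)$, and (18) proves the bound.

For sharpness, take $\rho=\rho_{a,\gamma}$ with $\gamma=1/(1+\beta)$. By the proof of Proposition 2, $\ell_M$ is of exact order $M^{-\beta}$. We check the known limit

$$
\Delta_0=\pi_{n+1}/\pi_n\to\gamma. \tag{19}
$$

By (6), the law of $W=(a/\gamma)(1+U)^\gamma$ is the gamma$(n,1)$ law reweighted by $\{1-(a/(\gamma W))^{1/\gamma}\}_+^{n-1}$. This weight is at most $1$, and it is $e^{-o(n)}$ uniformly on $W\ge n/2$. Exponential concentration of the gamma law gives $W/n\to1$ in $L^1$. By (7),

$$
\Delta_0=\mathbb E\Big[\frac{\gamma W}{n}\,\frac{U}{1+U}\,\Big|\,\mathbf Y\Big]\to\gamma .
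$$

Since $\Delta_M\le\Delta_0$ and $c$ can be arbitrarily small, the term $1/(1+\beta)$ cannot be increased.

**Part (b).** Take $\rho=\rho_{a,\gamma}$ and $M=\lfloor cn\rfloor$ with $0<\sqrt c<\gamma-\varepsilon$. By (18) and (19), a sample without ties has $\Delta_M(\mathbf Y)>\varepsilon$ for all large $n$. By (4) and (10), $\ell_M=O(n^{1-1/\gamma})$. This proves the upper bound.

For the lower bound, let $\psi_0$ be the Laplace exponent of $\rho_{a,\gamma}$, and let $V$ have density proportional to $u^{n-1}e^{-\psi_0(u)}$. For any $\rho\in\mathcal C_{a,\gamma}$ and any sample, the ratio of (6) to this density is nonincreasing. Hence $\mathbb E[U\mid\mathbf Y]\le\mathbb E\,V$. Integration by parts, the inequality $u(1+u)^{\gamma-1}\ge u^\gamma-1$ and Jensen's inequality give

$$
(n+1)\,\mathbb E\,V=a\,\mathbb E\big[V^2(1+V)^{\gamma-1}\big]\ge a\big\{(\mathbb E\,V)^{1+\gamma}-\mathbb E\,V\big\}.
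$$

So $\mathbb E\,V\le(1+(n+1)/a)^{1/\gamma}$. By (7) and (4),

$$
\Delta_M(\mathbf Y)\le\frac{\sqrt K\,\ell_M}{n}\Big(1+\frac{n+1}{a}\Big)^{1/\gamma},
$$

which yields the lower bound. ∎
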